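\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{property}{Property}
\newtheorem{question}{Question}

\def\form#1#2{\left\langle #1 | #2 \right\rangle}
\def\pnorm#1#2{\left\| #2 \right\|_{#1}}
\def\allone{\mathbf{1}}
\def\aa{\mathbf{a}}\def\dd{\mathbf{d}}\def\ee{\mathbf{e}}\def\ii{\mathbf{i}}
\def\pp{\mathbf{p}}\def\qq{\mathbf{q}}\def\ss{\mathbf{s}}\def\ww{\mathbf{w}}
\def\xx{\mathbf{x}}\def\yy{\mathbf{y}}\def\zz{\mathbf{z}}
\def\xxi{\boldsymbol{\xi}}\def\rrho{\boldsymbol{\rho}}\def\pphi{\boldsymbol{\phi}}
\def\DD{\mathbf{D}}\def\EE{\mathbf{E}}\def\WW{\mathbf{W}}
\def\symP{\mathbb{P}}

\begin{document}

\title{On the Smoothed Complexity of Scarf's Algorithm and\\
Price Adjustment in Leontief Economies}
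\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove, with no complexity assumption, that Scarf's fixed-point algorithm on grids of mesh at most $1/(2n)$ does not have polynomial smoothed complexity on Leontief economies with $n$ goods and $n$ traders. Under uniform perturbations whose magnitude $\sigma$ is at most a small constant, it can need $2^{\Omega(\min(n,1/\sigma))}$ pivots to reach an $\epsilon$-equilibrium for a small constant $\epsilon$, and $2^{n^{\Omega(1)}}$ pivots to reach a $(1/n)$-equilibrium. Huang and Teng had excluded a polynomial bound assuming \textbf{PPAD} $\not\subseteq$ \textbf{RP}. Our bounds hold for every process that starts from Scarf's corner or from uniform prices, moves each normalized price by at most $1/n$ per step, and never prices a good in excess supply above its starting price. For accuracy $1/n$ they survive arbitrary restarts. For constant accuracy and a start from uniform prices, we show that the exponent $\min(n,1/\sigma)$ is optimal for this class of processes, up to a factor polylogarithmic in $n/\sigma$.
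\end{abstract}

\section{Introduction}

In a {\em Leontief economy} with $n$ goods and $n$ traders, trader $j$ is described by two non-negative vectors.
\begin{itemize}
\item She owns the bundle $\ee_j$, the $j^{th}$ column of the {\em endowment matrix} $\EE$. The {\em supply} of the economy is $\ss=\sum_j\ee_j$.
\item She consumes goods in the proportions $\dd_j$, the $j^{th}$ column of the {\em demand matrix} $\DD$.
\end{itemize}
At prices $\pp$ she can afford $u_j(\pp)=\form{\ee_j}{\pp}/\form{\dd_j}{\pp}$ copies of $\dd_j$, and this number is her utility. Wherever all the denominators are positive, the {\em demand} is $\yy(\pp)=\sum_j u_j(\pp)\dd_j$ and the {\em excess demand} is $\zz(\pp)=\yy(\pp)-\ss$. Walras' law says that $\form{\pp}{\zz(\pp)}=0$. We always normalize prices so that they sum to 1.

Following Huang and Teng \cite{HT}, we call $\pp$ an {\em $\epsilon$-equilibrium} if $(1+\epsilon)\ss$ suffices to give every trader $j$ a utility within a factor $1\pm\epsilon$ of $u_j(\pp)$. This means $(1-\epsilon)\yy(\pp)\le(1+\epsilon)\ss$. So, for $\epsilon\le 1/2$,
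\begin{equation}\label{eqn:approx}
\zz(\pp)\le\epsilon\ss
\quad\Longrightarrow\quad \pp \mbox{ is an $\epsilon$-equilibrium}
\quad\Longrightarrow\quad \zz(\pp)\le4\epsilon\ss .
\end{equation}

In the smoothed model \cite{ST,HT}, an adversary picks a {\em base economy} $(\bar\EE,\bar\DD)$, with the entries of $\bar\EE$ in $[0,1]$ and those of $\bar\DD$ in $[0,2]$. Independent noise is added to every entry, and negative results are replaced by 0.\footnote{As in \cite{HT}, the perturbed matrices are not renormalized. The supply of a good is the total amount that the traders own, as in Section 6.1 of that paper.} In the {\em uniform perturbation of magnitude $\sigma$}, the noise is uniform on $[-\sigma,\sigma]$. Huang and Teng singled out the following question about the classical algorithm of Scarf \cite{Scarf}.

\begin{question}[Smoothed Polynomial Scarf?]\label{que:scarf}
Does Scarf's algorithm find an $\epsilon$-equilibrium of a perturbed Leontief economy in an expected number of pivots polynomial in $n$, $1/\epsilon$ and $1/\sigma$?
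\end{question}

Building on \cite{CSVY,CDT}, they showed that the answer is no unless \textbf{PPAD} $\subseteq$ \textbf{RP}. Their argument takes both $\epsilon$ and $\sigma$ polynomially small in $n$. It leaves open whether the assumption is needed, how many pivots are made, and whether larger noise or coarser accuracy would rescue the algorithm. The exponential bounds known for path-following methods \cite{HPV,SvS,GPS} are worst-case bounds, and we know of no earlier unconditional answer to Question \ref{que:scarf}.

In this paper, we answer it for every grid of mesh at most $1/(2n)$. Let the perturbation be uniform, with $\sigma$ at most a small constant.
\begin{itemize}
\item Reaching a small {\em constant accuracy} can take $2^{\Omega(\min(n,1/\sigma))}$ pivots, from every starting corner.
\item Reaching accuracy $1/n$ can take $2^{n^{\Omega(1)}}$ pivots with high probability, even under {\em constant noise}.
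\end{itemize}

We use only two features of the algorithm: it moves prices in small steps, and it does not hold a price above its starting level while the good is in excess supply. We call a sequence of prices with these features a {\em walk}. Standard homotopy methods produce walks. If restarts are allowed, so does t\^atonnement on the price simplex. We construct economies in which {\em all} walks from the usual starting points to an approximate equilibrium are long, even walks planned with full knowledge of the perturbed economy. At accuracy $1/n$, restarts do not help. It is then natural to ask for the best bound of this kind.

\begin{question}[Shortest Walk?]
How long can the shortest walk from uniform prices to an $\epsilon$-equilibrium of a perturbed Leontief economy be?
\end{question}

For small constant $\epsilon$, steps of size $1/n$ and no restarts, we determine the logarithm of this length. It is $\min(n,1/\sigma)$, up to a factor polylogarithmic in $n/\sigma$. The upper bound also gives an algorithm that finds an $\epsilon$-equilibrium in polynomial time, with high probability, when $\epsilon$ and $\sigma$ are both constant. Thus either parameter can be made constant in a smoothed lower bound for walks, but not both.

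\section{Notations}

Vectors and matrices are set in bold, and inequalities between vectors hold in every coordinate. We also use the following.
\begin{itemize}
\item $\allone$ and $\ii_v$: the all-ones vector and the $v^{th}$ unit vector.
\item $\symP^n$: the simplex of price vectors. Its {\em corners} are $\ii_1,\dots,\ii_n$, and its {\em center} is $\allone/n$.
\item $\form{\aa}{\pp}$: the inner product. $\zz^+$: the positive part of $\zz$.
\item The {\em net trade} of a trader $(\dd,\ee)$: the vector $\frac{\form{\ee}{\pp}}{\form{\dd}{\pp}}\dd-\ee$. It is linear in $\ee$, and the net trades of all traders sum to $\zz(\pp)$.
\end{itemize}

\section{Scarf's Algorithm and Price Walks}\label{sec:walks}

\begin{definition}[Price Walks]
A {\em $\delta$-walk} with $L$ steps is a sequence $\pp^0,\dots,\pp^L\in\symP^n$, together with {\em reference times} $r(0)=0$ and $r(t)\in\{r(t-1),t-1\}$, such that for $1\le t\le L$:
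\begin{enumerate}
\item $\pnorm{\infty}{\pp^t-\pp^{t-1}}\le\delta$;
\item if good $i$ is {\em raised} at time $t$, meaning that $p_i^t>p_i^{r(t)}$, then $z_i(\qq)\ge0$ for some $\qq\in\symP^n$ with $\pnorm{\infty}{\qq-\pp^t}\le\delta$.
\end{enumerate}
The walk is {\em restart-free} if $r(t)=0$ for all $t$. It {\em reaches} an $\epsilon$-equilibrium if there is one within $\ell_\infty$-distance $\delta$ of $\pp^L$.
\end{definition}

A walk may thus restart at any time from its current prices. Prices at or below their reference level are not constrained by excess demand.

Fixed-point methods are applied to an economy through the map
\[
f(\pp)=\frac{\pp+\eta\,\zz(\pp)^+}{1+\eta\pnorm{1}{\zz(\pp)^+}},\qquad \eta>0 .
\]
It satisfies
\begin{equation}\label{eqn:label}
f_i(\pp)\ge p_i>0\quad\Longrightarrow\quad z_i(\pp)\ge0 .
\end{equation}
Indeed, the hypothesis gives $z_i^+\ge p_i\pnorm{1}{\zz^+}$. So either $z_i>0$, or $\zz\le\mathbf{0}$ and Walras' law gives $z_i=0$.

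We need the following facts about Scarf's algorithm \cite{Scarf}. It works with a finite {\em grid} of positive price vectors. A grid point $\pp$ is labeled by a good $i$ with $f_i(\pp)\ge p_i$. More generally, we allow any label $i$ with $z_i(\pp)\ge0$. The facet $\{p_i=0\}$ of $\symP^n$ is treated as an extra element with label $i$.

The algorithm moves among certain sets of $n$ elements, called {\em primitive sets}. The {\em cell} of such a set is $\{\pp\in\symP^n:\pp\ge\aa\}$, where $a_i=0$ if facet $i$ is in the set, and otherwise $a_i$ is the least $i^{th}$ coordinate of its grid points. The {\em mesh} is the largest $\ell_\infty$-diameter of a cell. When started from the corner $\ii_o$ (Scarf takes $o=1$), the algorithm begins with the primitive set containing all facets but the $o^{th}$. A pivot exchanges one element, consecutive sets share a grid point, and every visited set carries all labels other than $o$.

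\begin{lemma}[Scarf's Algorithm Walks]\label{lem:scarf}
Suppose the mesh is at most $\delta/2$, and the cell visited after $L$ pivots contains an $\epsilon$-equilibrium. Then some restart-free $\delta$-walk with $L$ steps from the starting corner reaches an $\epsilon$-equilibrium.
\end{lemma}
\begin{proof}
Represent each visited cell by its point $\pp=\aa+(1-\pnorm{1}{\aa})\ii_o$. The first representative is $\ii_o$. Consecutive cells intersect, so their representatives are within $\delta$. If good $i$ is raised, then $i\ne o$ and $a_i>0$. Hence facet $i$ is not in the set, and label $i$ is carried by a grid point $\qq$ of the cell. This point has $z_i(\qq)\ge0$.
\end{proof}

Other processes produce walks as well, once they are sampled finely enough. By (\ref{eqn:label}), a path of solutions of the homotopy $\pp=(1-t)\pp^0+tf(\pp)$, $0\le t\le1$, gives a restart-free walk from $\pp^0$ (see \cite{Eaves} for such methods). So does the process of van der Laan and Talman \cite{LT}, in which goods in excess supply have the least ratio $p_i/p_i^0$. The t\^atonnement $\pp\leftarrow f(\pp)$ with small $\eta$ is a walk that restarts at every step. Any concatenation of these processes is again a walk.

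\section{Leontief Price Walks: Length and Smoothed Complexity}

We first describe a vector field that forces long walks, and then a family of traders whose net trade is close to it. From these we derive the lower bounds. The proofs of the two lemmas and of the upper bound are in Section \ref{sec:analysis}.

\subsection{A Maze of Prices}

Fix $\tau=1/100$ and $k\ge2$. The maze has $k$ {\em levels}, and level $\ell$ has two goods $\ell^+$ and $\ell^-$. Let $V$ be the set of these $2k$ goods. For $\xx\in[0,2]^V$, the {\em position} and the {\em overlap} of level $\ell$ are
\[
\omega_\ell=x_{\ell^+}-x_{\ell^-},\qquad h_\ell=\min(x_{\ell^+},x_{\ell^-}).
\]
The {\em gaps} are
\[
g_1=1-\omega_1,\qquad g_{\ell+1}=\sin(4\pi\omega_\ell)-\omega_{\ell+1}\quad(1\le\ell<k),\qquad g_{k+1}=0 .
\]
The {\em maze} is the vector field $F$ with
\[
F_{\ell^\pm}(\xx)=\min\left\{\pm g_\ell,\ \ 3\tau-|g_{\ell+1}|,\ \ 3\tau-h_\ell\right\}.
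\]
The first term pushes a level toward a target that oscillates with the position of the previous level. The second puts a level in excess supply whenever the next level misses its target. The third keeps one of the two prices of a level low, so that a restart cannot free both. Since $2(4\pi+1)<28$, each $F_v$ is $28$-Lipschitz in the $\ell_\infty$-norm.

\begin{definition}[Containing the Maze]
An economy with positive entries {\em contains the maze} with scale $0<\theta\le1$ and gain $G>0$ if $V$ can be identified with a set of its goods so that
\[
|z_v(\pp)/G-F_v(\xx)|\le\tau/2
\]
for all $v\in V$ and all $\pp\in\symP^n$ whose {\em scaled prices} $\xx=(p_v/\theta)_{v\in V}$ lie in $[0,2]^V$.
\end{definition}

\begin{lemma}[Walks in the Maze Are Long]\label{lem:long}
Let an economy contain the maze with scale $\theta$ and gain $G$, and let $S$ be its largest supply. Let $\delta\le\tau\theta/112$ and $\epsilon\le1/2$. Suppose a $\delta$-walk starts with $p_v^0\le\tau\theta$ for all $v\in V$ and reaches an $\epsilon$-equilibrium, and that
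\begin{enumerate}
\item[(a)] the walk is restart-free and $\epsilon\le\tau G/(16S)$, or
\item[(b)] $\epsilon\le\tau^2\theta G/(32S)$.
\end{enumerate}
Then the walk has at least $2^k$ steps.
\end{lemma}

\subsection{From MAZE to LEONTIEF}

The traders below own and consume at least $b$ units of every good. This background will absorb the noise.

\begin{lemma}[Traders for the Maze]\label{lem:types}
There are absolute constants $\Delta\ge1$ and $0<\gamma\le1/4$ with the following property. Let $V$ be a set of $2k$ of the $n$ goods, let $0<b\le1/4$, and put
\[
\theta=\min(b,\gamma/k),\qquad \lambda=\gamma\theta/b,\qquad A=\gamma^2\lambda^\Delta .
\]
Then there is a list of $M=O(k)$ trader {\em types} $(\dd,\ee)$ such that:
\begin{enumerate}
\item All entries lie in $[b,1/2]$, and $\ee\le\frac32\dd$. For a good in $V$, only $O(1)$ types have an entry above $2b$. For a good outside $V$, none does.
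\item Let $\pnorm{\infty}{\xxi}\le\gamma b$, and let $\pp$ have scaled prices $\xx\in[0,2]^V$. For each $v\in V$, the total net trade in good $v$ of the $M$ traders $(\dd+\xxi,\ee+\xxi)$ is within $\tau A/4$ of $AF_v(\xx)$.
\end{enumerate}
\end{lemma}

\subsection{The Smoothed Complexity of Scarf's Algorithm}

Our first theorem does not need the perturbation to be random.

\begin{theorem}[Long Walks under Arbitrary Small Noise]\label{thm:small}
There is a constant $c>0$ such that, for all integers $n$ and $2\le k\le cn$, some base economy has the following property. Change each of its entries arbitrarily by at most $c/k$, and consider a $(c/k)$-walk that starts at a corner or at the center. If the walk reaches a $(c/k)$-equilibrium, or if it is restart-free and reaches a $c$-equilibrium, then it has at least $2^k$ steps.
\end{theorem}
\begin{proof}
Let $b=\beta/k$ for a constant $0<\beta\le\gamma$ to be chosen. Then $\theta=b$, and $A=\gamma^{\Delta+2}$ does not depend on $\beta$. Apply Lemma \ref{lem:types} to two disjoint sets $V$ and $V'$ of goods. The base economy has $R=\lfloor n/(2M)\rfloor$ traders of each type in each list. The remaining traders have $\dd=\ee=b\allone$, so their net trade is zero. For small $c$ we have $n\ge4k$ and $R\ge1$. Hence $n=O(kR)$ and $nb=O(\beta R)$. The hidden constants here and in the next paragraph do not depend on $\beta$.

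By part 1 of the lemma, all utilities are at most $3/2$ at all prices, and every row sum of $\bar\DD$ and $\bar\EE$ is at most $2nb+O(R)=O(R)$. So all demands and supplies are $O(R)$. In a good of $V$, the traders of the second list have total net trade $O(nb)=O(\beta R)$, whatever the prices are. A change of at most $\beta b$ multiplies each entry by a factor in $[1-\beta,1+\beta]$. It therefore changes each demand and each supply by $O(\beta R)$.

Choose $\beta$ so that these errors add up to at most $\tau AR/4$. By part 2 with $\xxi=\mathbf{0}$, the changed economy contains the maze on $V$, with $\theta=\beta/k$ and $G=AR$. By symmetry it also contains the maze on $V'$. Moreover $G/S=\Omega(1)$.

At a corner, all goods of one of the two mazes have price 0. At the center, all prices are $1/n\le c/k$. For $c$ small enough, we have $c/k\le\beta b$, and Lemma \ref{lem:long} applies in both cases of the theorem.
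\end{proof}

Noise of constant magnitude is harder to handle. Demand is not linear in $\DD$, so zero-mean noise creates a bias that averaging over traders does not remove. We cancel this bias exactly, at all prices, by adding an independent sample of the noise once to $\bar\DD$ and twice to $\bar\EE$.

\begin{theorem}[Long Walks under Constant Noise]\label{thm:const}
There is a constant $\sigma_0>0$ such that for every $a>0$ there is $a'>0$ for which the following holds for all large $n$. For every zero-mean noise distribution on $[-\sigma_0,\sigma_0]$, there is a base economy such that, with probability at least $1-1/n$ over the noise, every $n^{-a}$-walk that starts at $\ii_1$ or at the center and reaches an $n^{-a}$-equilibrium has at least $2^{n^{a'}}$ steps.
\end{theorem}
\begin{proof}
Let $\sigma_0=\gamma/8$, $a'=\min(a,1)/(2\Delta+4)$ and $k=\lceil n^{a'}\rceil$. Apply Lemma \ref{lem:types} with $b=1/4$ and a set $V$ that avoids good 1. Then $\theta=\gamma/k$ and $A=\Theta(k^{-\Delta})$. Let $R=\lfloor n/M\rfloor=\Omega(n/k)$.

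We first choose the base economy at random. For each type $(\dd,\ee)$ it has $R$ traders $(\dd+\rrho,\ee+2\rrho)$, where each trader has her own vector $\rrho$ of independent samples of the noise. The remaining $O(k)$ traders have $\dd=\ee=b\allone$. After the perturbation, a trader of type $(\dd,\ee)$ becomes
\[
\dd'=\dd+\xxi,\qquad \ee'=\ee+2\rrho+\rrho'',\qquad\mbox{where }\xxi=\rrho+\rrho'
\]
and $\rrho,\rrho',\rrho''$ are independent and identically distributed. All entries lie in $[1/8,1]$, so none is truncated, and $\pnorm{\infty}{\xxi}\le\gamma b\le1/8$.

{\em Expectation.} Since $\rrho$ and $\rrho'$ are exchangeable, $\mathrm{E}[2\rrho\mid\xxi]=\xxi$. Thus $\mathrm{E}[\ee'\mid\xxi]=\ee+\xxi$. Net trade is linear in the endowment, so the expected net trade of $(\dd',\ee')$ equals that of $(\dd+\xxi,\ee+\xxi)$. The law of $\xxi$ is the same for all types. By part 2 of Lemma \ref{lem:types}, the expected total net trade of these $MR$ traders in a good $v\in V$ is within $\tau AR/4$ of $ARF_v(\xx)$, whenever $\xx\in[0,2]^V$.

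{\em Concentration.} Fix a type, and let $B=\form{\dd}{\pp}\ge1/4$. Expanding $1/(B+\form{\xxi}{\pp})$, we write the demand of one trader for good $v$ as
\[
\sum_{m\ge0}\frac{(-1)^m}{B^{m+1}}\sum_{i_0,\dots,i_m}p_{i_0}\cdots p_{i_m}\,Y_{v,i_0,\dots,i_m},
\qquad Y_{v,i_0,\dots,i_m}=d'_ve'_{i_0}\xi_{i_1}\cdots\xi_{i_m}.
\]
Each $Y$ is free of $\pp$ and has absolute value at most $8^{-m}$. By Hoeffding's inequality, its sum over the $R$ traders is within $8^{-m}\sqrt{2R(2m+6)\ln n}$ of its mean, except with probability $2n^{-2m-6}$. For each $m$ there are at most $n^{m+3}$ choices of a type and indices. So all these estimates hold except with probability $4n^{-3}$. Similarly, except with probability $2n^{-4}$, the total endowment of each type in each good is within $\sqrt{12R\ln n}$ of its mean.

For each $m$ the products $p_{i_0}\cdots p_{i_m}$ sum to 1, and $B^{-m-1}8^{-m}\le4\cdot2^{-m}$. Hence the net trade of each type in each good is within $O(\sqrt{R\ln n})$ of its mean, simultaneously for all $\pp\in\symP^n$. Each remaining trader contributes $O(1)$. The total error is $O(k\sqrt{R\ln n})$, which is $o(AR)$ because $k^{2\Delta+3}\ln n=o(n)$.

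Thus, for large $n$, the perturbed economy contains the maze with gain $G=AR$ with probability at least $1-1/n$. By averaging, this remains true for some fixed choice of the vectors $\rrho$, which we take as the base economy. Since $S\le n$, both $\theta$ and $\theta G/S$ are $\Omega(k^{-\Delta-2})=\Omega(n^{-a/2})$. Also $1/n\le\tau\theta$ for large $n$. Lemma \ref{lem:long}(b) finishes the proof.
\end{proof}

\begin{corollary}[Scarf's Algorithm Is Not Smoothed Polynomial]\label{cor:scarf}
Let $n$ be large. Run Scarf's algorithm with any grid of mesh at most $1/(2n)$ and any labeling allowed in Section \ref{sec:walks}. Both may depend on the perturbed economy. Count the pivots made before a visited cell contains an $\epsilon$-equilibrium.
\begin{enumerate}
\item Let $\epsilon\le c$, and let the perturbation be uniform with $\sigma\le c/2$. For some base economy, the count is always at least $2^{\lfloor c\min(n,1/\sigma)\rfloor}$, from every corner.
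\item Let $\epsilon\le1/n$, and let the perturbation be uniform with $\sigma\le\sigma_0$, or Gaussian with standard deviation at most $\sigma_0/(3\sqrt{\ln n})$. For some base economy, the count from the corner $\ii_1$ is at least $2^{n^{\Omega(1)}}$ with probability $1-O(1/n)$.
\end{enumerate}
\end{corollary}
\begin{proof}
By Lemma \ref{lem:scarf}, it suffices to consider restart-free $(1/n)$-walks. For part 1, use Theorem \ref{thm:small} with $k=\lfloor c\min(n,1/\sigma)\rfloor$, so that $c/k\ge\max(1/n,\sigma)$. For part 2, use Theorem \ref{thm:const} with $a=1$. In the Gaussian case, all $2n^2$ samples lie in $[-\sigma_0,\sigma_0]$ with probability $1-O(1/n)$. Conditioned on this event, they are independent, identically distributed and of mean zero.
\end{proof}

\subsection{The Limit of These Lower Bounds}

\begin{theorem}[Short Walks in Perturbed Economies]\label{thm:upper}
Let $0<\epsilon\le1/2$, $0<\sigma\le1$ and $\Lambda=\ln(n/(\epsilon\sigma))$. Apply the uniform perturbation of magnitude $\sigma$ to any base economy. With probability $1-O(1/n)$ the following hold.
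\begin{enumerate}
\item For every $\delta>0$, some restart-free $\delta$-walk from the center ends at an $\epsilon$-equilibrium after at most $N\lceil1/\delta\rceil$ steps, where
\[
\ln N=O\left(\min\left\{n\Lambda,\ \ \frac{\Lambda^3}{\sigma\epsilon^3},\ \ \frac{\ln n}{(\epsilon\sigma)^{10}}\right\}\right).
\]
\item An $\epsilon$-equilibrium can be found with $n^{O((\epsilon\sigma)^{-10})}$ arithmetic operations.
\end{enumerate}
\end{theorem}

Take a constant $\epsilon\le c$, a magnitude $\sigma\le c/2$, and large $n$. Let $L$ be the length of the shortest restart-free $(1/n)$-walk from the center that reaches an $\epsilon$-equilibrium. Theorems \ref{thm:small} and \ref{thm:upper} give
\[
\Omega\left(\min(n,1/\sigma)\right)\ \le\ \ln L\ \le\ O\left(\min(n,1/\sigma)\ln^3(n/\sigma)\right),
\]
where the left side holds for some base economy, and the right side holds with high probability for every base economy. The third bound on $N$ also shows that the accuracy $n^{-a}$ in Theorem \ref{thm:const} cannot be replaced by a constant.

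\section{The Walk Analysis}\label{sec:analysis}

\subsection{Walks in the Maze}

Assume the hypotheses of Lemma \ref{lem:long}, and let $\xx^t$ be the scaled prices at time $t$. A step changes each of them by at most $\delta/\theta\le\tau/112$. Suppose all coordinates of $\xx^t$ are at most $3/2$, and $\qq\in\symP^n$ is within $\delta$ of $\pp^t$. Then the scaled prices of $\qq$ lie in $[0,2]^V$, and the Lipschitz bound gives
\begin{equation}\label{eqn:near}
|z_v(\qq)/G-F_v(\xx^t)|\le\tau/2+28\delta/\theta\le3\tau/4\qquad(v\in V).
\end{equation}
We establish four properties of the walk.

\begin{property}[Confinement]\label{pro:conf}
At every time, $x_v\le1+5\tau$ for all $v$ and $h_\ell\le4\tau$ for all $\ell$. If a good $v$ of level $\ell$ is raised, then $F_v\ge-\tau$, and hence $|g_{\ell+1}|\le4\tau$.
\end{property}
\begin{proof}
At time 0 all scaled prices are at most $\tau$ and no good is raised. Assume the property before time $t$. Then all coordinates of $\xx^t$ are at most $3/2$. By (\ref{eqn:near}) and the definition of a walk, every raised good $v\in V$ has $F_v(\xx^t)\ge-\tau$.

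If level $\ell$ has a raised good, this gives $h_\ell\le4\tau$. Otherwise $h_\ell$ is at most its value at time $r(t)<t$. If $\ell^\pm$ is raised, then $\pm g_\ell\ge-\tau$, so $\pm\omega_\ell\le1+\tau$ and $x_{\ell^\pm}=\max(\pm\omega_\ell,0)+h_\ell\le1+5\tau$. Otherwise $x_{\ell^\pm}$ is at most its value at time $r(t)$.
\end{proof}

\begin{property}[The End of the Walk]\label{pro:end}
At the last time $L$, we have $\omega_1\ge1-\tau$.
\end{property}
\begin{proof}
Let $\qq$ be an $\epsilon$-equilibrium within $\delta$ of $\pp^L$. In both cases (a) and (b), (\ref{eqn:approx}) gives $z_i(\qq)\le4\epsilon S\le\tau G/4$ for all $i$. By (\ref{eqn:near}), $F_v(\xx^L)\le\tau$ for all $v\in V$.

We claim that $x_v^L>\tau$ implies $F_v(\xx^L)\ge-\tau$. In case (a), such a good is raised, and Property \ref{pro:conf} applies. In case (b), Walras' law gives $q_vz_v(\qq)\ge-4\epsilon S$, while $q_v\ge\tau\theta/2$. So $z_v(\qq)\ge-8\epsilon S/(\tau\theta)\ge-\tau G/4$, and (\ref{eqn:near}) proves the claim.

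We now show that $|g_\ell|\le\tau$ at time $L$, by downward induction from $g_{k+1}=0$. If $h_\ell>\tau$, the claim applies to both goods of level $\ell$, so $\pm g_\ell\ge-\tau$. If $h_\ell\le\tau$, the last two terms in the definition of $F_{\ell^\pm}$ are at least $2\tau$, so $F_{\ell^\pm}\le\tau$ forces $\pm g_\ell\le\tau$. The case $\ell=1$ is the property.
\end{proof}

A {\em crossing} of level $\ell$ is a time interval with $\omega_\ell\le-3/4$ at one end and $\omega_\ell\ge3/4$ at the other. A {\em sweep} of level $\ell$ consists of one of its goods $v$ and three times at which $v$ is raised and $x_v$ is within $\tau$ of $1/8$, $3/8$ and $5/8$, in this order or in the reverse order. We call two intervals {\em separate} if they share at most an endpoint.

\begin{property}[A Sweep Forces Two Crossings]\label{pro:sweep}
For $\ell<k$, the interval spanned by a sweep of level $\ell$ contains two separate crossings of level $\ell+1$.
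\end{property}
\begin{proof}
At the three times $x_v>4\tau$, so the other scaled price of the level is at most $4\tau$. Thus $\omega_\ell$ has a fixed sign, and $|\omega_\ell|$ is within $5\tau$ of $1/8$, $3/8$ and $5/8$. The three values of $\sin(4\pi\omega_\ell)$ therefore alternate in sign and have absolute value at least $\cos(20\pi\tau)=\cos(\pi/5)>0.8$. Since $v$ is raised, $\omega_{\ell+1}$ is within $4\tau=0.04$ of these values.
\end{proof}

\begin{property}[A Crossing Forces a Sweep]\label{pro:cross}
The interval $[0,L]$ contains a sweep of level 1. Every crossing of a level contains a sweep of that level.
\end{property}
\begin{proof}
We begin with an observation. Suppose $x_v\le4\tau$ at the times $t_0$ and $r(t_0)$, and $x_v\ge3/4$ at a later time $t_2$. For $\chi\in\{1/8,3/8,5/8\}$, let $t$ be the first time after $t_0$ with $x_v\ge\chi$. Either $r(t)=r(t_0)$ or $t_0\le r(t)<t$. In both cases $x_v^{r(t)}<\chi$, so $v$ is raised at time $t$. Hence $[t_0,t_2]$ contains a sweep. With $v=1^+$, $t_0=0$ and Property \ref{pro:end}, this proves the first statement.

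Now let $[t_1,t_2]$ be a crossing of level $\ell$ with $\omega_\ell\le-3/4$ at $t_1$. The other direction is symmetric. At $t_2$ we have $x_{\ell^-}\le4\tau$, so there is a first time $t_0\in(t_1,t_2]$ with $x_{\ell^-}\le1/8$. Throughout $[t_1,t_0]$ we have $x_{\ell^-}\ge1/8-\tau>4\tau$, and hence $x_{\ell^+}\le4\tau$.

If $x_{\ell^+}\le4\tau$ also at time $r(t_0)$, the observation applies to $v=\ell^+$. Otherwise $r(t_0)<t_1$, so $r$ is constant on $[t_1,t_0]$. At time $r(t_0)$ we then have $x_{\ell^-}\le4\tau$, by the bound on the overlap. Thus $\ell^-$ is raised throughout $[t_1,t_0]$. The first times in this interval at which $x_{\ell^-}$ is at most $5/8$, $3/8$ and $1/8$ form a sweep.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:long}]
By Properties \ref{pro:sweep} and \ref{pro:cross} and induction, the walk contains $2^{\ell-1}$ pairwise separate crossings of level $\ell$, for $2\le\ell\le k$. A crossing takes at least two steps, so $L\ge2^k$.
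\end{proof}

\subsection{The Traders}

\begin{proof}[Proof of Lemma \ref{lem:types}]
Each $F_v$ is one of six fixed continuous functions of at most six variables. By the Weierstrass theorem, we can replace these by six fixed polynomials with error at most $\tau/8$ on $[0,2]^6$. Call the resulting field $P$. For a monomial $\mu$,
\[
\mu\,\ii_v=\nabla(x_v\mu)-x_v\nabla\mu .
\]
Put $x_0=1$. Then $P$ is a sum of {\em terms} $\alpha x_w\nabla\mu$, where $w\in V\cup\{0\}$ and $\mu$ is a non-constant monomial in the variables of $V$. Some absolute constant $\Delta$ bounds every $|\alpha|$, the degree of every $\mu$, and the number of terms in which any one good of $V$ occurs. In particular there are $O(k)$ terms. Below, hidden constants depend only on $\Delta$, and $\gamma$ is small in terms of $\Delta$.

Put $\ii_0=\theta\allone$, so that $\form{\ii_w}{\pp}=\theta x_w$ for every $w\in V\cup\{0\}$. For a term with $\mu=x_{v_1}\cdots x_{v_m}$, we create one type for each $I\subseteq\{1,\dots,m\}$:
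\[
\dd_I=b\allone+\gamma\ii_w+\gamma\sum_{l\in I}\ii_{v_l},\qquad
\ee_I=\dd_I-(-1)^{|I|}\zeta\,\ii_w,\qquad
\zeta=\frac{A\alpha}{(m-1)!\,\lambda^m}.
\]
Since $\lambda\le\gamma$ and $m\le\Delta$, we have $|\zeta|\le\gamma^2\Delta\le\gamma/2$. Together with $\theta\le b$, this gives part 1.

For part 2, let $\dd'=\dd_\emptyset+\xxi$, $B=\form{\dd'}{\pp}$ and $t_l=\gamma\theta x_{v_l}=\lambda bx_{v_l}$. Then $B=(1+O(\gamma))b$ and $0\le t_l\le2\gamma b$. As $\sum_I(-1)^{|I|}=0$, the total net trade of the shifted types of this term is
\begin{equation}\label{eqn:block}
-\zeta\theta x_w\sum_I(-1)^{|I|}\,\frac{\dd'+\gamma\sum_{l\in I}\ii_{v_l}}{B+\sum_{l\in I}t_l}.
\end{equation}
Repeated integration gives
\[
\sum_I\frac{(-1)^{|I|}}{B+\sum_{l\in I}t_l}
=\int_0^{t_1}\!\!\cdots\!\int_0^{t_m}\frac{m!\;du_m\cdots du_1}{(B+u_1+\dots+u_m)^{m+1}}
=\frac{m!\,t_1\cdots t_m}{B_0^{m+1}}
\]
for some $B_0=(1+O(\gamma))b$. We apply this identity to the coefficient of $\dd'$ in (\ref{eqn:block}). We also apply it to the coefficient of $\ii_{v_l}$, with $B+t_l$ in place of $B$ and with the other $m-1$ indices. This shows that (\ref{eqn:block}) equals
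\[
A\alpha x_w\left(\sum_{l=1}^m\Big(\frac{b}{B_l}\Big)^{m}\Big(\prod_{l'\ne l}x_{v_{l'}}\Big)\ii_{v_l}
\ -\ m\,\mu(\xx)\Big(\frac{b}{B_0}\Big)^{m+1}\frac{\theta}{b}\,\dd'\right),
\]
where every $B_l$ is $(1+O(\gamma))b$.

If the factors $(b/B_l)^m$ are replaced by 1, the sum over $l$ becomes $\nabla\mu$. The entries of $(\theta/b)\dd'$ are at most $2\theta$, except that entry $w$ is at most $2\theta+\gamma$ when $w\in V$. So (\ref{eqn:block}) differs from $A\alpha x_w\nabla\mu$ by $O(\gamma A)$ in the goods that occur in the term, and by $O(\theta A)$ in all other goods. Summed over all terms, the error in any one good is $O(\gamma A+k\theta A)=O(\gamma A)$. This is at most $\tau A/8$ for small $\gamma$. Adding the error between $P$ and $F$ gives part 2.
\end{proof}

\subsection{Short Walks}

We turn to Theorem \ref{thm:upper}. Let $\WW=(\DD\ \ \EE)$, with columns $\ww_1,\dots,\ww_{2n}$. Its entries are independent and lie in $[0,3]$. Each is at least $\sigma/2$ with probability at least $1/4$. By Hoeffding's inequality, any $J$ given entries have average at least $\sigma/16$, except with probability $e^{-J/32}$.

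Let $m=\lceil100\ln(2n)\rceil$. Except with probability $3ne^{-n/32}+(2n)^{2m}e^{-m^2/32}=O(1/n)$, every row of $\EE$, every column of $\WW$ and every $m\times m$ submatrix of $\WW$ has average at least $\sigma/16$. We assume this from now on. Put
\[
\nu=\epsilon^2\sigma/1000,\qquad \psi=\nu\sigma/16,\qquad K=\{\pp\in\symP^n:\pp\ge\nu\allone/n\}.
\]
Then $n\sigma/16\le s_i\le2n$ for all $i$, and $\psi\le\form{\ww_j}{\pp}\le3$ for all $j$ and all $\pp\in K$.

We use the theorem of Browder \cite{Browder}: if $K\subset\mathbb{R}^n$ is non-empty, compact and convex and $H:[t_0,t_1]\times K\to K$ is continuous, then some connected component of $\{(t,\pp):H(t,\pp)=\pp\}$ meets both $t=t_0$ and $t=t_1$.

\begin{property}[A Continuum with a Margin]\label{pro:browder}
Some compact connected set $\Gamma\subseteq K$ contains the center and a point $\pp^*$ with $\zz(\pp^*)\le\frac34\epsilon\ss$, and satisfies $z_i(\pp)>\frac12\epsilon s_i$ whenever $\pp\in\Gamma$ and $p_i>1/n$.
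\end{property}
\begin{proof}
Let $\phi_i(\pp)=\max(0,z_i(\pp)/s_i-\epsilon/2)$ and $\Phi=\sum_i\phi_i$. Apply Browder's theorem to
\[
H(t,\pp)=t\,\frac{\allone}{n}+(1-t)\frac{\pp+\pphi}{1+\Phi},\qquad \nu\le t\le1,
\]
and let $\Gamma$ be the projection of the component to $K$. At $t=1$ the only fixed point is the center. Every fixed point satisfies
\[
(t+\Phi)\,\pp=t(1+\Phi)\,\allone/n+(1-t)\,\pphi .
\]
As $t(1+\Phi)\le t+\Phi$, the inequality $p_i>1/n$ forces $\phi_i>0$. At $t=\nu$, take the inner product with $\zz(\pp)$. Walras' law and $z_i\ge-2n$ give
\[
0\ge-2n\nu(1+\Phi)+(1-\nu)\,\Phi\cdot\frac{\epsilon}{2}\cdot\frac{n\sigma}{16}.
\]
Hence $\Phi/(1+\Phi)\le\epsilon/10$, and so $\Phi\le\epsilon/4$. This fixed point is $\pp^*$.
\end{proof}

Call a compact convex set $Q\subseteq K$ {\em flat} if $\yy(\pp)\le(1+\frac{\epsilon}{16})\yy(\qq)+\frac{\epsilon}{16}\ss$ for all $\pp,\qq\in Q$.

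\begin{property}[Few Flat Sets]\label{pro:flat}
$K$ is covered by $N$ flat sets, with $N$ as in Theorem \ref{thm:upper}.
\end{property}
\begin{proof}
Let $\kappa=\epsilon/160$. For any positive {\em estimates} $\hat w_1,\dots,\hat w_{2n}$, the set
\[
\{\pp\in K:\ e^{-2\kappa}\hat w_j\le\form{\ww_j}{\pp}\le e^{2\kappa}\hat w_j\mbox{ for all }j\}
\]
is flat, since each $u_j$ varies on it by a factor at most $e^{8\kappa}\le1+\epsilon/16$. For the first two bounds, it thus suffices to give each $\pp\in K$ a short description that determines valid estimates.

{\em First bound.} Round each $p_i$ down to a power of $e^\kappa$. There are $U=O(\Lambda/\epsilon)$ possible values, so this takes $O(n\ln U)=O(n\Lambda)$ bits.

{\em Second bound.} Group the goods by their rounded price. A group with fewer than $m$ goods is listed in full. For any other group, call a column {\em exceptional} if its average over the group is below $\sigma/16$. There are fewer than $m$ such columns, since otherwise some $m\times m$ submatrix would have average below $\sigma/16$. By the Chernoff bound, some multiset of $O(\Lambda/(\sigma\epsilon^2))$ goods from the group gives the averages of all other columns within a factor $e^\kappa$. We record this multiset and the size of the group.

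These data determine $\form{\ww_j}{\pp}$ within a factor $e^{2\kappa}$, except for the at most $mU$ columns that are exceptional for some group. For each of those we record $j$, and $\form{\ww_j}{\pp}$ rounded to a power of $e^\kappa$. In all there are $O(U\Lambda/(\sigma\epsilon^2))$ records of $O(\Lambda)$ bits each.

{\em Third bound.} Write $\pp=\nu\allone/n+(1-\nu)\qq$ with $\qq\in\symP^n$. Obtain $\hat\pp\in K$ by replacing $\qq$ with the empirical distribution of $T$ independent samples from it. Each $\form{\ww_j}{\hat\pp}$ has mean $\form{\ww_j}{\pp}$ and standard deviation at most $3/(2\sqrt T)$. So $K$ is covered by the at most $n^T$ convex sets
\[
\left\{\pp\in K:\pnorm{1}{\WW^\top(\pp-\hat\pp)}\le3n/\sqrt T\right\}.
\]
On $[\psi,3]^2$, a quotient is $(3/\psi^2)$-Lipschitz in each argument. Hence each $y_i$ varies on such a set by at most $3\cdot(3/\psi^2)\cdot6n/\sqrt T$. This is at most $\epsilon\sigma n/256\le\epsilon s_i/16$ for a suitable $T=O((\epsilon\sigma)^{-10})$.
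\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
The connected set $\Gamma$ is covered by $N$ closed flat sets. So there are points $\qq^0=\allone/n,\ \qq^1,\dots,\qq^{N'}=\pp^*$ of $\Gamma$, with $N'\le N$, such that any two consecutive ones lie in a common flat set. Let $\pp$ lie on the segment between two consecutive points, and let $p_i>1/n$. Then one endpoint $\qq$ has $q_i>1/n$, so $y_i(\qq)>(1+\epsilon/2)s_i$. Flatness gives $y_i(\pp)>s_i$. Cutting each segment into $\lceil1/\delta\rceil$ equal steps therefore gives a restart-free $\delta$-walk, and it ends at an $\epsilon$-equilibrium by (\ref{eqn:approx}).

For part 2, test all the at most $n^T$ vectors $\hat\pp$ of the third bound. One of them shares a flat set with $\pp^*$. It satisfies $\yy(\hat\pp)\le\left((1+\frac{\epsilon}{16})(1+\frac{3\epsilon}{4})+\frac{\epsilon}{16}\right)\ss\le(1+\epsilon)\ss$.
\end{proof}

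\section{Remarks and Open Questions}

\subsection{Earlier Lower Bounds and Techniques}

Hirsch, Papadimitriou and Vavasis \cite{HPV} proved exponential lower bounds for fixed-point algorithms that treat the function as a black box. Papadimitriou and Yannakakis \cite{PY} proved such a bound for price-adjustment mechanisms that observe excess demands. These results allow steps of any size, but they rely on general functions and economies, which are hidden from the algorithm. Our economies are two $n\times n$ matrices that the process may inspect, and this is why some restriction on its moves is needed.

For two-person games, Savani and von Stengel \cite{SvS} constructed exponentially long Lemke--Howson paths. Goldberg, Papadimitriou and Savani \cite{GPS} showed that the outputs of that algorithm and of several homotopy methods are \textbf{PSPACE}-complete to compute. Both results concern unperturbed instances. Boodaghians, Brakensiek, Hopkins and Rubinstein \cite{BBHR} proved that two-person games remain \textbf{PPAD}-hard, under randomized reductions, with constant noise. Like the theorem of Huang and Teng, this applies to all algorithms but needs a complexity assumption. Unconditional smoothed lower bounds for policy iteration were obtained by Christ and Yannakakis \cite{CY}.

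Several of our tools have earlier sources. The doubling from level to level is in the tradition of Klee and Minty \cite{KM}. The use of two copies, one of which avoids the starting label, appears in \cite{GPS}. Writing a vector field as a sum of gradients weighted by incomes goes back to Mantel \cite{Mantel}; Lemma \ref{lem:types} is a Leontief version that has linear size and tolerates noise. An independent copy of the noise is put into the base instance in \cite{BBHR}, there in order to make the noise symmetric. The sampling in Property \ref{pro:flat} follows Alth\"ofer \cite{Alt} and Lipton, Markakis and Mehta \cite{LMM}.

\subsection{Open Questions}

Huang and Teng conjectured polynomial-time algorithms for constant $\epsilon$ without noise, and for exact equilibria under constant noise. Theorem \ref{thm:upper} proves a high-probability form of the common weakening of these two conjectures. Our lower bounds concern walks only, and do not decide either conjecture.

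Walks take small steps in normalized prices. We therefore say nothing about methods that jump, such as restart algorithms whose first phases use a coarse grid. We also do not cover Gaussian noise of constant variance. The constants $c$, $\sigma_0$ and $a'$ depend on a polynomial approximation of the maze; they are small, and we have not estimated them. Two further questions remain.

\begin{question}[Restarts at Constant Accuracy?]
Does the bound of Theorem \ref{thm:small} for $c$-equilibria hold for walks with restarts?
\end{question}

\begin{question}[The Exponent under Constant Noise?]
For constant $\sigma$ and accuracy $1/n$, can the shortest $(1/n)$-walk from the center have $2^{\Omega(n)}$ steps with high probability?
\end{question}

\end{document}
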